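# Worst-Case Limits of Prediction-Based Regularization for a Single Regression Tree

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data Augmented Regression (DAR) was introduced to reduce the variance of predictions away from the training data, with regression trees as a leading example. We study how far this variance can be reduced, by DAR or any other method, when the fitted model must be one tree. The regression function is a $[0,1]$-valued tree with $L$ leaves and the sample size is unrestricted. The risk $R$ and the extrapolation variance $V$ are both taken in the worst case over training distributions. For prediction points uniform on $[0,1]^d$, a fixed-point argument shows that a budget of $M\ge L$ leaves with $M=o(\min\{L^2,Ld/\log^3L\})$ forces $\sqrt R+\sqrt V\ge 1/2-o(1)$. Shrinking toward a constant attains this bound. To obtain arbitrarily small risk and variance at most $v<1/4$ in every dimension, $L^{\Theta(\log(1/v))}$ leaves are necessary and sufficient as $L\to\infty$. When the guarantee must also hold for every distribution of prediction points, we find the exponent exactly; it is asymptotic to $1/(\pi^2v)$ as $v\to0$. The example behind this last result has dimension exponential in a power of $L$.

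## 1. Introduction

Given a learning sample $\{\mathbf x_i,y_i\}_{i=1}^n$ and a distribution $\mu$ describing where predictions will be requested, the stability of a fitted model $\hat f$ may be measured by its *extrapolation variance*

$$\int \operatorname{var}\big(\hat f(\mathbf x)\big)\,d\mu(\mathbf x).$$

Hooker and Rosset (2012) proposed controlling this quantity by adding artificial observations drawn from $\mu$, which by default is uniform on a box. Their Figure 2 shows the difficulty for trees. Two first splits fit the data equally well, CART chooses each about half the time, and the prediction at a point far from the data is bimodal. In their experiments DAR reduces the variance of CART substantially. Their theorems, however, concern smooth parametric models and nearest neighbors.

We ask how much any regularizer can achieve for trees. There are two reasons for putting the question in terms of the number of leaves:

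1. Without a limit on size there is no obstacle. An average of many independently fitted trees has small variance everywhere, and it can be rewritten as one very large tree.
2. With a limit on size, ties like the one in the figure might be an artifact of greedy fitting, or they might be unavoidable. Only a lower bound over all methods can distinguish these possibilities.

We make three contributions. Each concerns a $[0,1]$-valued true tree with $L$ leaves and the worst case over training distributions.

- A lower bound for uniform $\mu$, valid at every sample size. In sufficiently high dimension, an accurate method with $o(L^{t+1})$ leaves has variance at least about $2^{-t-1}$. For $t=1,2$ we obtain the entire tradeoff between risk and variance (Section 3.1).
- An algorithm for uniform $\mu$ whose variance decays exponentially in the size exponent, in every dimension. Like DAR, it reverts to a base model where the data are silent (Section 2.3).
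- The exact size exponent when both $\mu$ and the dimension are arbitrary. A transformed vote of independent trees is then optimal, and the variance decays only as the reciprocal of the exponent (Sections 2.2 and 3.2).

The stabilization of trees by averaging goes back to Breiman (1996); see also Bühlmann and Yu (2002). Zhou et al. (2018) and Vidal and Schiffer (2020) study the conversion of an ensemble into one tree. The closest recent result on trees that we know is that of Eaton et al. (2026), who give upper bounds on the disagreement, under the training distribution, between independently trained trees of a given depth. Derumigny and Schmidt-Hieber (2023) and Chakraborty et al. (2026) prove lower bounds involving variance or stability, but these arise from the sample size rather than the form of the model.

Our use of fixed-point and covering theorems follows the literature on replicability (Chase et al., 2023, 2024; Dixon et al., 2023; Hopkins et al., 2025). Those lower bounds concern the exact reproduction of an output, or agreement between binary predictions. For real-valued predictions, averaging removes that obstruction. To our knowledge, the bounds below are the first to measure what its removal costs in tree size.

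## 2. The Single-Tree Problem

This section sets out the problem and two ways of building a stable tree. Section 2.1 gives the definitions. Section 2.2 describes a committee rule that works for every $\mu$, and Section 2.3 gives a rule that is much more economical for uniform $\mu$ and small variance.

### 2.1. Risk and Extrapolation Variance

A *tree* is a function on $[0,1]^d$ defined by recursive splits of the form $x_i\le c$, with a real value at each leaf. Let $L\ge2$. Let $\mathcal P_{L,d}$ be the set of laws $P$ of $(X,Y)\in[0,1]^d\times[0,1]$ for which $E(Y|X)=f(X)$, where $f$ is a $[0,1]$-valued tree with at most $L$ leaves.

An *$M$-leaf learner* consists of a sample size $n$ and a measurable rule that turns $n$ independent observations and a random seed into a tree $\hat f$ with at most $M$ leaves. The rule may depend on $L$, $d$ and $\mu$. This covers CART with any augmenting distribution, weight, tuning method and pruning rule that respects the bound $M$. Set

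$$R=\sup_{P\in\mathcal P_{L,d}}E\int(\hat f-f)^2\,dP_X,\qquad V=\sup_{P\in\mathcal P_{L,d}}\int\operatorname{var}\big(\hat f(\mathbf x)\big)\,d\mu(\mathbf x).$$

Clipping leaf values to $[0,1]$ increases neither quantity, so we always assume that this has been done. In particular $V\le1/4$.

We use three standard facts.

- A function of $t$ trees with at most $L$ leaves each is a tree with at most $L^t$ leaves.
- For fixed $L$ and $d$, the $[0,1]$-valued trees with at most $L$ leaves have finite pseudo-dimension. Least squares over this class therefore has $R\to0$ as $n\to\infty$ (Györfi et al., 2002).
- If changing the $i$th of several independent arguments changes a function $F$ by at most $c_i$, then the inequality of Efron and Stein (1981) gives

$$\operatorname{var}F\le\tfrac12\sum_i c_i^2. \tag{1}$$

### 2.2. Committees

Let $\xi=(\xi_1,\dots,\xi_t)$ have independent Bernoulli$(p)$ entries, and define

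$$v_t=\min_\phi\ \max_{0\le p\le1}\operatorname{var}_p\phi(\xi). \tag{2}$$

The minimum is over $\phi:\{0,1\}^t\to[0,1]$ with $\phi(\mathbf 0)=0$ and $\phi(\mathbf 1)=1$.

**Proposition 2.1.** *For all $L,d,t$ and $r>0$ there is an $L^t$-leaf learner with $R\le r$ and with $V\le v_t$ for every $\mu$. Moreover $v_1=1/4$, $v_2=1/8$,*

$$\frac1{\pi^2t}\le v_t\le\frac1{4t},\qquad\text{and}\qquad tv_t\to\pi^{-2}.$$

*Proof.* Fit least squares trees $T_1,\dots,T_t$ on disjoint samples of equal size, each with risk at most $r/t$. With $\phi$ optimal in (2), put

$$\hat f(\mathbf x)=\int_0^1\phi\big(1\{T_1(\mathbf x)>y\},\dots,1\{T_t(\mathbf x)>y\}\big)\,dy.$$

This lies between $\min_iT_i(\mathbf x)$ and $\max_iT_i(\mathbf x)$. Hence $(\hat f-f)^2\le\sum_i(T_i-f)^2$ and $R\le r$. The integrand has standard deviation at most $\sqrt{v_t}$, and by Minkowski's inequality so does $\hat f(\mathbf x)$.

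The sample mean gives $v_t\le1/(4t)$. Taking $p=1/2$ and keeping only the outcomes $\mathbf 0$ and $\mathbf 1$ gives $v_t\ge2^{-t-1}$. These bounds agree for $t=1,2$. For optimal $\phi$, the Cramér–Rao inequality gives $|\frac{d}{dp}E_p\phi|\le\{tv_t/(p(1-p))\}^{1/2}$. Integrating over $p$ yields $1\le\pi\sqrt{tv_t}$.

For the limit we smooth the classical arcsine transformation. Let $g(0)=0$ and $g'(p)=C_\epsilon\{p(1-p)+\epsilon\}^{-1/2}$, with $C_\epsilon$ chosen so that $g(1)=1$. By Taylor's theorem, $g(\bar\xi)$ has standard deviation at most $C_\epsilon t^{-1/2}+O_\epsilon(1/t)$, uniformly in $p$. Finally $C_\epsilon\to1/\pi$ as $\epsilon\to0$. $\square$

### 2.3. Reverting to a Base Model

Any prediction between the smallest and largest member of an accurate committee is itself accurate. We may therefore choose the prediction in that interval that is closest to a base model. If the base model is usually inside the interval, the variability of the committee is seldom visible. The base model must, however, be a small tree and must itself be stable. We achieve this by letting thin strips of the feature space make separate choices, arranged so that only a few strips can face a tie at once.

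For an integer $h\ge1$, the algorithm is as follows. The rounding in step 3 is specified in Appendix A.

1. Fit $3h+N$ least squares trees on disjoint samples of equal size. Let $H(\mathbf x)$ be the interval spanned by the predictions of the first $3h$.
2. Cut the range of $x_1$ into thin strips, labelled cyclically by $u=0,\dots,S-1$.
3. For each $u$, round a short summary of the other $N$ trees, using thresholds shifted by an amount depending on $u$. Choose a base tree $B_u$ as a function of the rounded summary.
4. On strips labelled $u$, output the point of $H(\mathbf x)$ nearest to $B_u(\mathbf x)$.

**Theorem 2.2.** *Let $\mu$ be uniform on $[0,1]^d$. There is an absolute constant $C$ such that, for all $L,d,h$ and $r>0$, some learner with at most $C^hL^{5h+9}$ leaves has*

$$R\le r\qquad\text{and}\qquad V\le3\,(4/5)^{5h}.$$

Appendix A contains the proof.

## 3. Tree Size Asymptotics

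We now show that neither construction can be improved by much. Both lower bounds divide the features into *blocks* of $D=\lfloor\log_2L\rfloor$ coordinates and use the parity of a block as the true tree, a familiar device in query complexity. Such a tree has $L_0=2^D\in(L/2,L]$ leaves. A path through a tree *completes* a block if it queries all $D$ of its bits. Until it does so, the bits it has seen in that block carry no information about the parity.

The training distributions make many parities agree with the response. A topological argument then produces a distribution under which every block that the learner uses regularly is useless.

### 3.1. Uniform Prediction Points

**Theorem 3.1.** *Let $\mu$ be uniform on $[0,1]^d$. Let $t\ge1$ be an integer, let $0<\delta<1$, and put $c=2^{-2t-11}\delta^2$. If*

$$L\le M\le c\,\min\Big\{L^{t+1},\ \frac{Ld}{(\log_2L)^3}\Big\},$$

*then every $M$-leaf learner, whatever its sample size, satisfies*

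$$2\sqrt R+\sqrt{2^{t+1}V}\ \ge\ 1-\delta. \tag{3}$$

*Proof.* Write $b_i=1\{x_i>1/2\}$ and $z_i=2x_i-b_i$. Under $\mu$, the vectors $b$ and $z$ are independent and uniform. Take $K=\lfloor d/D\rfloor$ disjoint blocks, and let $\chi_j\in\{-1,1\}$ be the parity of the bits $b_i$ in block $j$. Put

$$\ell=\log_2M,\qquad \gamma=\frac{\delta}{2^{t+4}\ell},\qquad \eta=\frac{\delta}{4\ell},\qquad m=\frac{M}{\gamma L_0}.$$

The hypotheses imply $d\ge D$ and $\ell\le(t+1)\log_2L$. Since $(t+1)^2\le2^{t+2}$,

$$\frac{2m}{\eta}=\frac{2^{t+7}M\ell^2}{\delta^2L_0}\le\frac{d}{2\log_2L}\le K. \tag{4}$$

*The training distribution.* For $a\in[0,1]^K$ with $\max_ja_j=1$, define $P_a$ as follows. Draw a fair sign $\sigma$, set $Y=(1+\sigma)/2$, and give $X$ the density $\prod_j(1+\sigma a_j\chi_j)$ with respect to $\mu$. If $a_j=1$, then $Y=(1+\chi_j(X))/2$ almost surely. Hence $P_a\in\mathcal P_{L,d}$.

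Call a block *major* for a tree if at least $\gamma L_0$ of its internal nodes split on coordinates in that block. A tree with at most $M$ leaves has at most $m$ major blocks. Let

$$\mathcal Q=\Big\{q\in[0,1]^K:\sum_jq_j\le m\Big\},\qquad a_j(q)=\min\{1,(2-2q_j/\eta)_+\}.$$

By (4), each $q\in\mathcal Q$ has a coordinate at most $\eta/2$, so $\max_ja_j(q)=1$.

Map $q$ to the vector whose $j$th entry is the probability that block $j$ is major for the tree learned from $P_{a(q)}$. This sends $\mathcal Q$ into itself. The map is continuous, because $a\mapsto P_a^n$ is continuous in total variation. By Brouwer's theorem it has a fixed point $q$.

Fix $a=a(q)$ and let $T$ be the tree learned from $P_a$. Let $I(T)$ be the set of its major blocks with $a_j>0$. Since $a_j>0$ implies $q_j<\eta$,

$$\Pr\{j\in I(T)\}\le\eta\quad\text{for every }j. \tag{5}$$

*Most paths complete only a few blocks, all of them major.* Fix $T$ and $z$. Delete every split whose outcome is determined by $z$ and the earlier answers. What remains is a decision tree $T_z$ in the bits $b$, which never repeats a query along a path. Its expected depth under $\mu$ equals the entropy of its leaf, and so is at most $\ell$.

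Call a leaf of $T_z$ *bad* if it completes more than $t$ blocks, or completes a block that is not major for $T$. Leaves of the first kind have total mass at most $ML_0^{-t-1}$.

For the second kind, take a block $j$ that is not major and fix all bits outside it. These bits determine whether the path enters block $j$. If it does, the remaining tree has fewer than $\gamma L_0$ internal nodes. It therefore has fewer than $2\gamma L_0$ leaves of depth $D$, each of conditional probability $1/L_0$. The expected number of blocks entered is at most $\ell$, so summing over $j$ gives mass at most $2\gamma\ell$. Altogether,

$$\mu(\text{bad}\mid z)\le ML_0^{-t-1}+2\gamma\ell\le2^{-t}\delta/4. \tag{6}$$

*Two changes of measure.* For $\sigma=\pm1$, let

$$\Lambda_T^\sigma(\mathbf x)=\prod_j\big(1+\sigma a_j\chi_j(\mathbf x)\big).$$

Here the product runs over the first $t$ blocks of $I(T)$ completed by the path of $\mathbf x$ in $T_z$, or over all such blocks if there are fewer. Clearly $0\le\Lambda^\sigma_T\le2^t$.

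Condition on $z$ and the bits outside $I(T)$. Each factor enters when the last bit of its block is queried, and that bit is fair given the past. The running product is thus a martingale, and

$$E_\mu\big(\Lambda_T^\sigma\mid z,\ \text{bits outside }I(T)\big)=1. \tag{7}$$

Writing $G_T=\Lambda_T^+-\Lambda_T^-$, we obtain

$$\int G_T^2\,d\mu\le\int(\Lambda_T^+)^2\,d\mu+\int(\Lambda_T^-)^2\,d\mu\le2^{t+1}. \tag{8}$$

Given $\sigma$ and $z$, the $P_a$-probability of a leaf of $T_z$ is its uniform probability times $\prod(1+\sigma a_j\chi_j)$, taken over the blocks it completes. Thus $P_a(\cdot|\sigma,z)$ and $\Lambda_T^\sigma\,d\mu(\cdot|z)$ agree on every leaf that is not bad. Both are probability measures, so by (6) their leaf distributions differ by at most $\delta/4$ in total variation. Averaging over $z$ and $T$, with $(X,Y)$ a fresh draw from $P_a$, gives

$$E\int TG_T\,d\mu\ \ge\ 1-2E|T(X)-Y|-\delta/2\ \ge\ 1-2\sqrt R-\delta/2. \tag{9}$$

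*An independent run does not notice the change.* Let $T'$ be an independent copy of $T$. Let $A$ be the set of $\mathbf x$ whose path in $T'_z$ enters a block of $I(T)$. Both $1_A$ and $T'1_{A^c}$ are functions of $z$ and the bits outside $I(T)$. By (7),

$$\int T'G_T\,d\mu=\int_AT'G_T\,d\mu\le\int_A\Lambda_T^+\,d\mu=\mu(A).$$

The path in $T'_z$ enters at most $\ell$ blocks on average. Independence and (5) then give $E\mu(A)\le\eta\ell=\delta/4$.

Put $\bar T=ET'$. Subtracting the last bound from (9),

$$E\int(T-\bar T)\,G_T\,d\mu\ \ge\ 1-2\sqrt R-\delta.$$

By the Cauchy–Schwarz inequality and (8), the left side is at most $\sqrt{2^{t+1}V}$. $\square$

The last step is the Hammersley–Chapman–Robbins argument, applied to a change in the law of the prediction point that depends on the fitted tree.

**Remark 1:** Inequality (3) is sharp for $t=1$ and $t=2$. Take $\hat f$ from Proposition 2.1 and replace it by $\frac12+\kappa(\hat f-\frac12)$, where $0\le\kappa\le1$. This tree has at most $L^t$ leaves and satisfies

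$$2\sqrt R\le1-\kappa+2\sqrt r,\qquad \sqrt{2^{t+1}V}\le\kappa.$$

In the range of the theorem with $t=1$, no version of DAR can therefore improve appreciably, in the worst case, on shrinking every leaf toward $1/2$ by the same factor.

**Remark 2:** When $t=1$ and $R$ and $\delta$ are small, $V$ is close to its largest possible value, $1/4$. The prediction at most points is then close to a fair coin flip between 0 and 1. This is an extreme form of the bimodality that Hooker and Rosset observed for CART. If $M=O(L)$ and $L$ is large, it is already forced in dimension $O(\log^3L)$.

**Remark 3:** The distribution $P_a$ has noiseless responses, but it depends on the learner and on $n$. The theorem rules out uniform guarantees. It does not say that the variance stays large under one fixed distribution as $n\to\infty$, and it is consistent with the gains that DAR shows on particular data sets.

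### 3.2. Arbitrary Prediction Points

Hooker and Rosset mention the transductive alternative, in which $\mu$ is supplied by unlabeled data, and leave its relation to DAR open. Such a $\mu$ need not have independent coordinates. In the worst case this changes the answer, and the committee of Section 2.2 becomes optimal.

**Theorem 3.2.** *For every integer $t\ge1$ and $\delta>0$ there are $c,r>0$ with the following property. For each $L$ there are a dimension $d$ and a distribution $\mu$ on $\{0,1\}^d$ such that every learner with at most $cL^{t+1}$ leaves and $R\le r$ has*

$$V\ge v_t-\delta.$$

The proof is in Appendix B. The dimension used there is exponential in a power of $L$, so this is a statement about dimension-free guarantees.

To compare the two settings, let $\alpha_{\rm unif}(v)$ be the infimum of those $\alpha$ for which the following holds: for all large $L$, all $d$ and all $r>0$, some learner with at most $L^\alpha$ leaves has $R\le r$ and $V\le v$ under uniform $\mu$. Define $\alpha_{\rm all}(v)$ in the same way, requiring such a learner for each $\mu$.

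**Corollary 3.3.** *For $0<v<1/4$,*

$$\lceil\log_2(1/v)\rceil-1\ \le\ \alpha_{\rm unif}(v)\ \le\ 3.11\log_2(1/v)+19,$$

*whereas*

$$\alpha_{\rm all}(v)=\min\{t:v_t\le v\}\sim\frac1{\pi^2v}\qquad(v\to0).$$

*Proof.* If $t\ge1$ and $2^{-t-1}>v$, Theorem 3.1 with $\delta,r$ small and $d$ large excludes every $\alpha<t+1$. This gives the first inequality. The second follows from Theorem 2.2 with $h=\lceil\log(3/v)/(5\log(5/4))\rceil$.

Let $t^*=\min\{t:v_t\le v\}$, which is at least 2. Proposition 2.1 gives $\alpha_{\rm all}(v)\le t^*$ and the asymptotic value of $t^*$. Theorem 3.2 with $t=t^*-1$ gives the reverse inequality. $\square$

## 4. Conclusion

In high dimension, the instability of a small regression tree away from the data cannot be removed uniformly by a better regularizer or a larger sample. It has to be paid for in bias or in leaves. The price in leaves depends strongly on where predictions are requested. Reverting to a base model, the idea behind DAR, gives a size exponent logarithmic in $1/v$ for uniform prediction points. For arbitrary prediction points, nothing improves on the exponent of a committee.

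Several questions remain. We have not identified the leading constant of $\alpha_{\rm unif}$, nor the optimal size when $d$ is fixed and $L$ grows. Our upper bounds use exact least squares trees and make no claim of computational efficiency. We also do not know whether ordinary DAR, applied to a suitably large tree, can match Theorem 2.2.

## Appendix A: Proof of Theorem 2.2

Two devices in this proof are borrowed. Rounding on shifted grids is standard in replicable learning (Impagliazzo et al., 2022; Dixon et al., 2023). Letting the input supply its own random seed is in the spirit of Goldreich and Wigderson (2002).

Put $\beta=(4/5)^{5h}$ and $\epsilon=\beta/(15h)$. Let $\rho$ denote the law of a random $[0,1]$-valued tree $T$ with at most $L$ leaves, and define

$$p_\rho(\mathbf x,y)=\Pr\{T(\mathbf x)>y\},\qquad \pi_i(\rho)=\Pr\{T\text{ splits on }x_i\}.$$

Then $\sum_i\pi_i\le L$. Norms of $p_\rho$ refer to Lebesgue measure on $[0,1]^{d+1}$.

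*Good base trees exist.* Let $H(\mathbf x)$ be the interval spanned by $3h$ independent draws from $\rho$. For a $[0,1]$-valued function $B$, set

$$\Delta(B,\rho)=E\int\operatorname{dist}(B,H)\,d\mu=\iint\Big[1\{B>y\}(1-p_\rho)^{3h}+1\{B\le y\}\,p_\rho^{3h}\Big]\,dy\,d\mu.$$

The second expression shows that

$$|\Delta(B,\rho)-\Delta(B,\rho')|\le3h\,\|p_\rho-p_{\rho'}\|_2. \tag{10}$$

For $p\le1/2$, Chernoff's bound gives

$$\Pr\{\mathrm{Bin}(2h,p)\ge h\}\,(1-p)^{3h}\le\{4p(1-p)^4\}^h\le\beta.$$

For $p>1/2$, the left side is at most $8^{-h}\le\beta$. Now let $B$ be the pointwise $h$th smallest of $2h$ further draws from $\rho$. Applying the bound to $p_\rho$ and to $1-p_\rho$ gives $E\Delta(B,\rho)\le2\beta$. Hence, for every $\rho$, some fixed function $B^\rho$ of $2h$ trees satisfies $\Delta(B^\rho,\rho)\le2\beta$.

*A stable choice of base trees.* We use the following lemma, which is proved at the end of this appendix.

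**Lemma A.1.** *There are $S=O(L^8\epsilon^{-9})$, an integer $N$, and maps $\mathrm{code}_0,\dots,\mathrm{code}_{S-1}$ on laws $\rho$, each taking finitely many values, such that:*

*(i) if $\mathrm{code}_u(\rho)=\mathrm{code}_u(\rho')$, then $\|p_\rho-p_{\rho'}\|_2\le4\epsilon$;*

*(ii) for every $\rho$, the empirical law $\hat\rho$ of $N$ independent draws from $\rho$ satisfies*

$$\frac1S\sum_u\Pr\{\mathrm{code}_u(\hat\rho)\ne\mathrm{code}_u(\rho)\}\le2\epsilon.$$

For each $u$ and each value of $\mathrm{code}_u$, fix a representative law with that value. Let $B_u(\rho)=B^{\rho'}$, where $\rho'$ represents $\mathrm{code}_u(\rho)$. By (10) and (i),

$$\Delta(B_u(\rho),\rho)\le2\beta+12h\epsilon. \tag{11}$$

*The learner.* Put $W=\lceil5hL/\epsilon\rceil$. Cut the range of $x_1$ into $WS$ equal strips, labelled cyclically, and let $U(\mathbf x)$ be the label of $\mathbf x$. Let $\rho$ be the law of a least squares tree with risk at most $r/(3h)$. Form $H$ from $3h$ such trees and $\hat\rho$ from $N$ more. Output the point $\hat f(\mathbf x)$ of $H(\mathbf x)$ nearest to $B_{U(\mathbf x)}(\hat\rho)(\mathbf x)$.

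This tree has at most $WSL^{5h}=O(h\epsilon^{-10}L^{5h+9})$ leaves, which is at most $C^hL^{5h+9}$. Since $\hat f\in H$, its risk is at most $r$, as in Proposition 2.1.

To bound the variance, compare $\hat f$ with the nonrandom function $B^*(\mathbf x)=B_{U(\mathbf x)}(\rho)(\mathbf x)$. By (ii),

$$\int\operatorname{var}\hat f\,d\mu\le E\int|\hat f-B^*|\,d\mu\le2\epsilon+\sum_uE\int_{U=u}\operatorname{dist}(B_u(\rho),H)\,d\mu.$$

Fix the committee and $x_2,\dots,x_d$. Each integrand is then a $[0,1]$-valued step function of $x_1$ with at most $5hL$ jumps. On any cycle of $S$ strips containing no jump, its integral over strip $u$ is $1/S$ times its integral over the cycle. On each other cycle, the difference is at most $1/(WS)$. The sum is therefore at most $S^{-1}\sum_u\Delta(B_u(\rho),\rho)+\epsilon$. With (11), this gives $V\le2\beta+(12h+3)\epsilon\le3\beta$. $\square$

*Proof of Lemma A.1.* Put $\eta=\epsilon^2/L$ and $j_0=\lceil L/\eta\rceil$. With $S$ to be chosen below, let

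$$J_u(\rho)=\{i:\pi_i(\rho)>\eta(1+u/S)\}.$$

This set has at most $j_0$ elements. Write $p^J_\rho$ for the average of $p_\rho$ over the features outside $J$. Changing $x_i$ changes $p_\rho$ by at most $\pi_i$. For $J=J_u(\rho)$, inequality (1) therefore gives

$$\|p_\rho-p_\rho^J\|_2^2\le\tfrac12\sum_{i\notin J}\pi_i^2\le\eta L=\epsilon^2. \tag{12}$$

The function $p^J_\rho$ is a mixture of indicators of boxes in $[0,1]^{|J|+1}$, with total weight at most $L$. Consequently $(p^J_\rho-p^J_{\rho'})^2$ is a signed mixture of such indicators, with total absolute weight at most $4L^2$.

For a class of sets of VC dimension $\nu$, the expected largest deviation between empirical and true probabilities in a sample of size $k$ is $O(\sqrt{\nu/k})$ (Devroye and Lugosi, 2001, Chapters 3–4). Here the boxes have VC dimension $2(|J|+1)$. We may therefore take $k=O(j_0L^4\epsilon^{-4})$ and fix, for each $J$ with $|J|\le j_0$, points $w^J_1,\dots,w^J_k$ that estimate the volume of every box to within $\epsilon^2/(4L^2)$. Then for all $\rho,\rho'$,

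$$\|p^J_\rho-p^J_{\rho'}\|_2^2\le\epsilon^2+\max_l|p^J_\rho(w_l^J)-p^J_{\rho'}(w_l^J)|^2. \tag{13}$$

Let $\mathrm{code}_u(\rho)$ consist of $J=J_u(\rho)$ and the $k$ integers $\lfloor p^J_\rho(w^J_l)/\epsilon+u/S\rfloor$. If two laws have the same code, (12) and (13) bound their distance by $(2+\sqrt2)\epsilon$. This proves (i).

For (ii), fix $\rho$. Call $u$ *fragile* if either of the following holds:

- $|\pi_i-\eta(1+u/S)|<\eta/(2S)$ for some $i$;
- for $J=J_u(\rho)$ and some $l$, the number $p^J_\rho(w_l^J)/\epsilon+u/S$ is at distance less than $1/(2S)$ from an integer.

The first condition needs $\pi_i>\eta/2$. This holds for at most $2j_0$ indices, and each makes at most one $u$ fragile. For the second condition, the sets $J_u(\rho)$ are nested, so they take at most $j_0+1$ values. Each pair $(J,l)$ makes at most one $u$ fragile. Choosing

$$S=\big\lceil\{2j_0+(j_0+1)k\}/\epsilon\big\rceil=O(L^8\epsilon^{-9})$$

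leaves at most $\epsilon S$ fragile labels.

If $u$ is not fragile, its code can change only if some $\pi_i$ is misestimated by at least $\eta/(2S)$, or some $p^J_\rho(w^J_l)$ by at least $\epsilon/(2S)$. These two families of estimates are unbiased, and their variances sum to at most $L/N$ and $k/N$ respectively. By Chebyshev's inequality, the probability of a change is at most $4S^2(L\eta^{-2}+k\epsilon^{-2})/N$. This is at most $\epsilon$ for large $N$. $\square$

## Appendix B: Proof of Theorem 3.2

*A least favorable prior.* The quantity $\int\operatorname{var}_p\phi\,d\Pi(p)$ is continuous, convex in $\phi$ and linear in $\Pi$. By the minimax theorem applied to (2), some law $\Pi$ on $[0,1]$ makes it at least $v_t$ for every admissible $\phi$. Rescaling and clipping extend this to

$$\int\operatorname{var}_p\phi\,d\Pi(p)\ge v_t\{\phi(\mathbf 1)-\phi(\mathbf 0)\}^2\qquad\text{for all }\phi:\{0,1\}^t\to\mathbb R. \tag{14}$$

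The reflection of $\Pi$ about $1/2$ also satisfies (14), so we may take $\Pi$ symmetric. Then $\int p^t\,d\Pi=\int(1-p)^t\,d\Pi\ge2^{-t}$.

*The distribution $\mu$.* Let $\epsilon>0$ be small, let $c=4^{-t-1}\epsilon^2$, and put $M=\lfloor cL^{t+1}\rfloor$. We may assume $M\ge1$. Set

$$\eta=\epsilon^2/M,\qquad k=\lceil M/\eta\rceil,\qquad\zeta=\epsilon^2/(16k).$$

Distances in $[0,1]^k$ are taken in the maximum norm. Choose a finite set $\mathcal U\subset[0,1]^k$ that comes within $\zeta$ of every point. Assign a block of $D$ binary features to each $u\in\mathcal U$, so that $d=D|\mathcal U|$. Generate $X\sim\mu$ as follows.

1. Partition $[0,1]^k$ by a uniformly shifted grid of mesh $1/4$. Give each cell an independent parameter drawn from $\Pi$.
2. Given these, draw independent bits $y_u$. The success probability of $y_u$ is the parameter of the cell containing $u$.
3. Fill the blocks independently, with block $u$ uniform among the strings of parity $y_u$.

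On $\{0,1\}^d$ we regard a tree as a decision tree in the bits, with redundant splits deleted.

*The training distribution.* For $a\in[0,1]^k$, define $P_a$ by drawing an independent fair bit $Y$ and inserting one operation between steps 2 and 3: replace each $y_u$ by $Y$, independently, with probability $\min\{1,(2-\|u-a\|/\zeta)_+\}$. Some block is replaced with probability one, so $P_a\in\mathcal P_{L,d}$. Also $P_a$ is continuous in $a$.

Let $\pi_u(a)$ be the probability that the tree learned from $P_a$ splits on block $u$. These functions are continuous, and $\sum_u\pi_u(a)<M$. Consider the relatively open sets

$$O_u=\{a:\pi_u(a)>\eta,\ \|a-u\|<1/3\}.$$

None meets two opposite faces of the cube, and no point lies in more than $k$ of them. Lebesgue's covering theorem (Hurewicz and Wallman, 1941, Chapter IV) says that if a finite open cover of $[0,1]^k$ has no member meeting opposite faces, then some point lies in at least $k+1$ members. Hence the $O_u$ do not cover the cube. Fix an uncovered point $a$. Then

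$$\pi_u(a)\le\eta\quad\text{whenever }\|u-a\|<1/3. \tag{15}$$

Let $T$ be learned from $P_a$, let $\bar T=ET$, and draw $X\sim\mu$ independently of $T$.

*Reduction to a committee.* Call block $u$ *inner* if $u$ lies in the random cell containing $a$, and *near* if $\|u-a\|<2\zeta$. All near blocks are inner, except with probability at most $16k\zeta=\epsilon^2$.

Let $p$ be the parameter of the cell containing $a$. Let $\mathcal G$ consist of the grid shift and the bits of all blocks that are not inner. Then $p\sim\Pi$ is independent of $\mathcal G$. Given $(\mathcal G,p)$, the inner blocks are independent with Bernoulli$(p)$ parities.

Put $g=E\{\bar T(X)|\mathcal G,p\}$. Changing block $u$ changes $\bar T$ by at most $\pi_u(a)$. By (1) and (15), $E(\bar T(X)-g)^2\le\eta M=\epsilon^2$. Therefore

$$\{E(T(X)-g)^2\}^{1/2}\le\sqrt V+\epsilon. \tag{16}$$

We can generate the path of $X$ in $T$ from independent fair coins $\omega$ and a Bernoulli$(p)$ sequence $\xi_1,\xi_2,\dots$. Answer queries outside the inner blocks from $\mathcal G$. Answer an inner query with a fresh coin, unless it completes its block. In that case, choose the answer that makes the parity equal to the next unused $\xi_i$. This gives the correct joint law of $T$, $\mathcal G$, $p$ and the leaf reached.

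A leaf that completes more than $t$ blocks has $\mu$-mass at most $(2/L_0)^{t+1}$. Hence more than $t$ of the $\xi_i$ are requested with probability at most $M(2/L_0)^{t+1}\le\epsilon^2$. Let $Z$ be $0$ in that event, and the value of the leaf otherwise.

Then $Z$ is a function of $(T,\mathcal G,\omega)$ and $\xi=(\xi_1,\dots,\xi_t)$, and the first triple is independent of $(p,\xi)$. It follows that $\phi(\xi)=E(Z|p,\xi)$ does not depend on $p$, and that $E(g|p,\xi)$ does not depend on $\xi$. Jensen's inequality gives

$$E(Z-g)^2\ge\int\operatorname{var}_p\phi\,d\Pi(p).$$

Together with (14) and (16), this yields

$$\sqrt V+2\epsilon\ \ge\ \sqrt{v_t}\,\{\phi(\mathbf 1)-\phi(\mathbf 0)\}. \tag{17}$$

*Accuracy fixes the end points.* For $y\in\{0,1\}$, call a leaf *$y$-pure* if every near block it completes has parity $y$. Given all the parities, the probability of a leaf is a constant times the indicator that its completed blocks have the required parities. Replacing near parities by $y$ preserves this indicator when it equals one and the leaf is $y$-pure. Such a leaf therefore has at least as much mass under $P_a(\cdot|Y=y)$ as under $\mu$.

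If $\xi=y\mathbf 1$, the leaf reached is $y$-pure, apart from the two exceptional events above. These have total probability at most $2\epsilon^2$. Writing $(X',Y')$ for a fresh draw from $P_a$, we obtain

$$2^{-t}|\phi(y\mathbf 1)-y|\le E\big[|Z-y|\,1\{\xi=y\mathbf 1\}\big]\le2\epsilon^2+E\big(|T(X')-y|\ \big|\ Y'=y\big).$$

Summing over $y$ gives $\phi(\mathbf 1)-\phi(\mathbf 0)\ge1-2^{t+1}(2\epsilon^2+\sqrt R)$. By (17),

$$\sqrt V\ \ge\ \sqrt{v_t}\,\big\{1-2^{t+1}(2\epsilon^2+\sqrt R)\big\}-2\epsilon.$$

Choosing $\epsilon$ and $r$ small in terms of $t$ and $\delta$ completes the proof. $\square$
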